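# The exponent 3/2 for matrix-free minimization with a pentadiagonal preconditioner in an unknown ordering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that all Hessian matrices of a strongly convex function lie between $T$ and $\kappa T$ for one unknown sparse matrix $T$. We ask how many function values, gradients and Hessian-vector products are needed to reach relative accuracy $\varepsilon$. For large $\kappa$ and small $\varepsilon$, every randomized method needs $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ of them in the worst case. This holds in dimension polynomial in $\kappa$ and $\log(1/\varepsilon)$, even if $T$ is pentadiagonal after an unknown permutation of the variables. If only evaluations are counted, the bound is attained up to logarithmic factors for every fixed bandwidth. A single explicit Hessian matrix lowers the exponent to at most $1$, and knowledge of $T$ lowers it to $1/2$. The lower bound is not proved for tridiagonal $T$ or for a known ordering.

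**Keywords:** unconstrained optimization, truncated Newton method, matrix-free methods, preconditioning, oracle complexity.

## 1 Introduction

Our subject is the minimization of a twice continuously differentiable function $F:R^n\to R$ of many variables, starting from the origin. Its gradient, Hessian matrix and minimum value are denoted by $g(x)$, $G(x)$ and $F^*$.

A *query* is a pair of vectors $(x,p)$, and its answer consists of $F(x)$, $g(x)$ and $G(x)p$. A *matrix-free method* is any randomized procedure that learns about $F$ only through adaptively chosen queries. Arithmetic is exact and is not counted. This model includes quasi-Newton methods, and truncated Newton methods with any preconditioner built from gradient differences.

We assume that
$$I\preceq G(x)\preceq \overline G I,\qquad T\preceq G(x)\preceq\kappa T\qquad \forall x\in R^n. \tag{1}$$
The numbers $\overline G$ and $\kappa$ are given. The sparse matrix $T$ and its pattern are not. The goal is a point $x$ with
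$$F(x)-F^*\le\varepsilon\,(F(0)-F^*). \tag{2}$$
Thus a good preconditioner exists, and we ask how much of its benefit a matrix-free method can obtain. The benchmark is the following classical result [17, Section 2.2].

**Theorem 1** *Let a positive definite matrix $C$ and a number $\chi$ with $C\preceq G(x)\preceq\chi C$ for all $x$ be given. Then the accelerated gradient method preconditioned by $C$ achieves (2) with $O(\sqrt\chi\log(2/\varepsilon))$ gradients.*

If $T$ is known, we can take $\chi=\kappa$. If the whole matrix $G(0)$ is known, we can take $C=G(0)/\kappa$ and $\chi=\kappa^2$. See [12] for Newton's method under a related stability condition.

The closest earlier work on the case where neither matrix is available falls into four groups.

- Hessian matrices with a known sparsity pattern can be recovered from gradient differences [8]. Lukšan and Vlček [14] treat an unknown pattern. They build a tridiagonal preconditioner from two differences, prove that it is positive definite for several classes of matrices, and show its efficiency by experiments.
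- Sparse approximations of a fixed matrix in the Frobenius norm can be computed from products [1], [15]. Such guarantees do not control the preconditioned condition number.
- Jambulapati et al. [11] find a nearly optimal preconditioner for a fixed matrix within a finitely generated cone. Up to logarithms, they use $\kappa^{3/2}$ products for diagonal preconditioners and $\kappa^2$ in general.
- For nonquadratic $F$ and diagonal $T$, Kunstner et al. [13] obtain the contraction factor $1-1/(\sqrt{2n}\,\kappa)$ per accepted step.

The only published lower bound for (1) that we know is the classical one of order $\sqrt\kappa\log(1/\varepsilon)$, which holds already for $T=I$ [16], [17]. See [10] for linear systems.

We determine the exponent of $\kappa$ for band preconditioners in an unknown ordering, for every fixed bandwidth from pentadiagonal upward.

| Information besides the queries | Worst-case number of queries |
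|---|---|
| the matrix $T$ | $O(\kappa^{1/2}\log(1/\varepsilon))$, Theorem 1 |
| the matrix $G(0)$ | $O(\kappa\log(1/\varepsilon))$, Theorem 1 |
| none | $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ in high dimension, Theorem 2 |
| none | $O(\kappa^{3/2}(\log(1/\varepsilon)+\log^5(2n\kappa\overline G)))$, Theorem 3 |

The number $\kappa^{3/2}$ is what one gets by multiplying $\kappa$ accelerated outer Newton steps by $\sqrt\kappa$ inner conjugate gradient steps. Theorem 2 says that no way of probing, updating a preconditioner or reusing inner iterations improves this product in the worst case. Section 2 proves this lower bound, which is the main result. Section 3 gives the matching method.

## 2 A lower bound based on a hidden pentadiagonal preconditioner

**Theorem 2** *There are absolute constants $c_1,c_2,\kappa_0,\varepsilon_0>0$ such that for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$ there exist $n,\overline G\le(\kappa\log(1/\varepsilon))^{c_2}$ with the following property. For every matrix-free method making at most*
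$$c_1\kappa^{3/2}\log(1/\varepsilon)$$
*queries, there is an infinitely differentiable $F:R^n\to R$ on which the method achieves (2) with probability at most $1/10$. This $F$ satisfies (1) with a matrix $T$ that is pentadiagonal after a symmetric permutation. Its Hessian matrix has a Lipschitz constant depending only on $\kappa$ and $\varepsilon$.*

The function will contain a chain of hidden vectors that can be discovered only one per query. Hiding random directions behind flat regions is a standard device [2], [5], [20]. It is not enough here, because (1) forces the Hessian matrix at every point to resemble $T$.

We therefore place the chain in the quadratic part as well, and surround it with many Gaussian decoy chains. The true vectors are sparse, as in the planted sparse vector problem [9]. This allows a sparse $T$ to be large on the true chain and small on the decoys. We analyze products by Gaussian conditioning, in the spirit of [6], [7], [18].

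We write $A[x]=x^TAx$, and $\lesssim$ denotes an inequality up to an absolute constant factor. We use the following fact [19, Corollary 5.35]:

**(S)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+\tau$ of $\sqrt a$ with probability at least $1-2e^{-\tau^2/2}$.

Let $N$ be the number of queries, and let $J$ be an integer larger than a sufficiently large absolute constant. Put
$$L=J^2,\quad \theta=1/J,\quad M=\lceil N/L\rceil+J,\quad K=4(N+1)M(L+1),$$
$$b=K^{200},\quad m=Lb,\quad d=\lfloor m^{0.9}\rfloor,\quad \sigma=1/m .$$
In particular, $J,K\le m^{0.005}$.

The variables form $M$ blocks, generated independently by the same rule. One block is $x=(x_0,x_1,\dots,x_L)$ with $x_l\in R^m$. Each part $x_l$ has a hidden unit vector $u_l$, which we extend by zeros when convenient.

- The *hub* $u_0$ is a uniformly random coordinate vector.
- For $l\ge1$, divide the coordinates of $x_l$ into $b$ cells of size $L$. Select one coordinate and one sign in each cell, uniformly and independently. Let $E_l\in R^{b\times m}$ extract the selected coordinates with these signs, and put $u_l=E_l^T\mathbf 1/\sqrt b$.

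For $l\ge1$, let $X_l\in R^{m\times d}$ have independent normal entries with mean $0$ and variance $1/m$. Put
$$O_l=u_le_1^T+X_lD,\qquad D=\mathrm{diag}(\sigma,1,\dots,1).$$
The first column of $O_l$ is nearly $u_l$, and the other columns are the decoys. We call the instance *regular* if, in all blocks and for all $l\ge1$,
$$\|O_l^TO_l-I\|\le m^{-0.04},\qquad\|O_le_1-u_l\|\le m^{-0.04},\qquad\|E_lX_l\|\le2\theta. \tag{3}$$
This has probability at least $0.99$. Indeed, (S) gives $\|X_l^TX_l-I\|+\|X_l^Tu_l\|\lesssim\sqrt{d/m}$ and $\|E_lX_l\|\le2\sqrt{b/m}$, except with probability exponentially small in $d$.

With $c_l=O_l^Tx_l$, define symmetric matrices $H$ and $B=I+H$ by
$$H[x]=L\sum_{l=1}^L(\|x_l\|^2-\|c_l\|^2)+L\sum_{l=1}^{L-1}\|c_l-c_{l+1}\|^2 .$$
Then $(Hx)_0=0$ and
$$(Hx)_l=Lx_l+LO_l\Big(-c_l+\sum_{l'=l\pm1,\ 1\le l'\le L}(c_l-c_{l'})\Big). \tag{4}$$
Let $\zeta_0=1$. For $l\ge1$, let $\zeta_l=2+(l-1)/L$ and $\Delta_l=\zeta_l-\zeta_{l-1}$. Put
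$$z=u_0+\theta\sum_{l=1}^L\zeta_lu_l,\qquad a_0=u_0^Tx_0,\qquad a_l=Ju_l^Tx_l\quad(l\ge1).$$
Thus $\|z\|^2\le10$, and $a_l=\zeta_l$ at $x=z$. A first version of the preconditioner is
$$T[x]=\|x-a_0z\|^2+\theta^2a_0^2+L\sum_{l=1}^{L-1}\|E_lx_l-E_{l+1}x_{l+1}\|^2. \tag{5}$$
Its graph consists of $b$ disjoint paths, all of whose vertices are joined to the hub. We make it pentadiagonal at the end of the section.

**Lemma 1** *In a regular instance, $B\succeq I/2$ and:*

*(a) $\|Hz-\theta(u_L-u_1)\|\le\theta^2/64$ and $\|Bz\|\le4$;*

*(b) $T[x]\lesssim B[x]$ and $T[z]\le2\theta^2$;*

*(c) $\|x\|^2+B[x]+\sum_{l=1}^L(a_{l-1}-a_l)^2/\Delta_l\lesssim L\,T[x]$.*

**Proof** (a) By (3), $O_l^Tu_l=e_1+O(m^{-0.04})$ and $O_le_1=u_l+O(m^{-0.04})$. Substitute $z$ in (4). Since $\zeta_1,\dots,\zeta_L$ is an arithmetic progression with step $1/L$, only the two end terms remain. The error is $O(Lm^{-0.04})\le\theta^2/64$. The bound on $\|Bz\|$ follows.

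(b) Put $x_l^\perp=x_l-O_lc_l$. Then $\|x_l^\perp\|^2=\|x_l\|^2-\|c_l\|^2+c_l^T(O_l^TO_l-I)c_l$, so
$$B[x]\ge\tfrac12\|x\|^2+L\sum_l\|x_l^\perp\|^2+L\sum_l\|c_l-c_{l+1}\|^2 .$$
Moreover,
$$E_lx_l=(e_1^Tc_l)\mathbf 1/\sqrt b+E_lX_lDc_l+E_lx_l^\perp ,$$
and the middle term has norm at most $3\theta\|x_l\|$. Hence the sum in (5) is $\lesssim B[x]$. The first two terms of (5) are $\lesssim\|x\|^2$. Finally, $T[z]=\theta^2+L(L-1)(\theta/L)^2$.

(c) Write $x=(x-a_0z)+a_0z$. Since $\|B\|\lesssim L$ and $B[z]\lesssim1$, each of $\|x\|^2$, $B[x]$ and $(a_0-a_1)^2$ is $\lesssim L\|x-a_0z\|^2+a_0^2\le L\,T[x]$. For $l\ge2$, the Cauchy–Schwarz inequality gives $(a_{l-1}-a_l)^2/\Delta_l\le L^2\|E_{l-1}x_{l-1}-E_lx_l\|^2$. □

We now join the blocks. Put
$$\eta=\frac{\theta^4}{32},\quad q=\frac1{1+2\theta+\eta},\quad\rho_i=q^i,\quad\lambda=\frac{\theta^2}2,\quad\gamma=\theta(1-q)-\lambda,\quad\Lambda=300J^5 .$$
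Then $\gamma\ge\theta^2$ and $q\ge e^{-3\theta}$. Introduce auxiliary variables $s_i\in[0,2\rho_i]$, $0\le i\le M$, and $t_i\ge0$, $1\le i\le M$. For block $i$, omitting its index, define
$$\begin{aligned}\varphi_i={}&\tfrac12B[x-sz]+\tfrac\gamma2s^2+\lambda\rho s+\Lambda\rho t\\&+(\|x\|+4s-8\rho)_+^2+\tfrac12\big(\|x\|-8\rho-t/(4J)\big)_+^2\\&+\tfrac12(s_{i-1}-a_0-\eta\rho-t)_+^2+\sum_{l=1}^L\frac4{\Delta_l}\Big(a_{l-1}-a_l+\frac{\Delta_ls}2-\eta\rho-t\Big)_+^2 .\end{aligned} \tag{6}$$
The terms in the last row are called *links* $0,1,\dots,L$. The middle row makes queries of large norm uninformative. For the full vector $x=(x^1,\dots,x^M)$, put
$$\Phi(x,s,t)=\sum_{i=1}^M\varphi_i-\theta\rho_1s_0+\theta\rho_{M+1}s_M,\qquad F_0(x)=\min_{s,t}\Phi(x,s,t).$$
On the full space, $H$ and $T$ denote the corresponding block diagonal matrices.

**Lemma 2** *In a regular instance:*

*(a) the functions $F_0-\frac{c_3}2T[\cdot]$ and $\frac{c_4L}2T[\cdot]-F_0$ are convex, for absolute constants $c_3,c_4>0$;*

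*(b) the minimizer $x^*$ of $F_0$ has blocks $\rho_i(z+\theta u_0)$, and $F_0(0)-F_0(x^*)\le\theta$.*

**Proof** (a) By Lemma 1(b), in each block
$$T[x]\le2T[x-sz]+2s^2T[z]\lesssim B[x-sz]+\gamma s^2 .$$
So $B[x-sz]+\gamma s^2-c_3T[x]$ is a positive semidefinite form in $(x,s)$ for a suitable $c_3$. All other terms of $\Phi$ are jointly convex, and partial minimization preserves convexity.

For fixed $(s,t)$, the middle row of (6) consists of squared distances to balls, so its curvature in $x$ is at most $3$. By Lemma 1(c), $\frac{c_4L}2T[\cdot]-\Phi(\cdot,s,t)$ is convex for a suitable $c_4$. Its supremum over $(s,t)$ is also convex.

(b) Take $x=x^*$, $s_i=\rho_i$ and $t=0$. The middle row of (6) and links $1,\dots,L$ vanish, and the argument of link $0$ is $\theta\rho_i$. Since $Bu_0=u_0$, the gradient in $x$ is zero. For $i\ge1$, the derivative in $s_i$ is $(-\theta+\gamma+\lambda+\theta q)\rho_i=0$. The derivative in $s_0$ is zero, and those in $t_i$ are positive. This point therefore minimizes the convex function $\Phi$.

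The only negative term there is $-\theta\rho_1$, whereas $F_0(0)\le\Phi(0,0,0)=0$. □

Number the $M(L+1)$ parts consecutively, first by block and then by $l$. Give each link the number of its part. The *data* of a part are $u_l$ and, for $l\ge1$, $X_l$. We say that $x$ *misses* part $l$ of block $i$ if
$$|u_l^Tx^i_l|\le m^{-1/3}\|x^i\| .$$

Let $f=F_0-\frac12H[\cdot]$. Define $f_k$ in the same way, after two changes in $\Phi$:

- delete the links numbered above $k$;
- fix $s_i=0$ in every block whose last part has number at least $k$.

The function $f_k$ is determined by the data of parts $1,\dots,k$.

**Lemma 3** *If the instance is regular and $\bar x$ misses all parts numbered $k$ or higher, then $f=f_k$ in the ball of radius $\delta=\eta\rho_M/(4J)$ about $\bar x$.*

**Proof** Let $x$ lie in this ball, and consider a block in which $f_k$ fixes $s=0$. We again omit the block index. By the choice of $m$, at least one of the following holds:

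(i) $\|x\|\ge2500J^6\rho$;

(ii) $|a_l|\le\eta\rho/2$ for all parts of the block numbered $k$ or higher, including $l=L$.

(a) We show that $s=0$ at a minimizer of $\Phi(x,\cdot,\cdot)$. This gives $f\ge f_k$. Apart from $\frac12B[x-sz]$, every term of $\Phi$ is nondecreasing in this $s$.

Suppose that $\|x\|\ge16\rho$. Raising $s$ from zero changes $\Phi$ by at least
$$-4s\|x\|+8s(\|x\|-8\rho)+\gamma s^2/2>0 .$$

Now suppose that $\|x\|<16\rho$, so that (ii) holds. The argument of each link is at most $33J\rho$. The derivative in $t$ is therefore at least $\Lambda\rho-8L^2\cdot33J\rho>0$, so $t=0$. Put $W=\max(0,a_0,\dots,a_L)$. By Lemma 1(a),
$$z^TBx\le a_0+\frac1L\sum_{l=1}^L\zeta_la_l+\frac{a_L-a_1}L+\frac{\theta^2\rho}4\le4W+\frac{\theta^2\rho}4,$$
because the collected coefficients of the $a_l$ are nonnegative and sum to at most $4$. At $s=0$, the derivative of links $1,\dots,L$ in $s$ is
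$$4\sum_{l=1}^L(a_{l-1}-a_l-\eta\rho)_+\ge4W-4(L+1)\eta\rho\ge4W-\frac{\theta^2\rho}4 .$$
Here we telescoped from the largest $a_l$ to $a_L$. After adding $\lambda\rho$, the total derivative at $s=0$ is nonnegative. Strict convexity in $s$ gives $s=0$.

(b) We show that the deleted links vanish at a minimizer defining $f_k$. This gives $f\le f_k$. A deleted link involves only parts numbered $k$ or higher and variables $s_i$ fixed at zero. So it vanishes in case (ii).

In case (i), optimality in $t$ implies $\|x\|-8\rho-t/(4J)\le4J\Lambda\rho$. Hence $t\ge2J\|x\|$, and the link again vanishes. □

It remains to control the information in products with $H$. Counting information is not enough, since a weak correlation with $u_l$ could be amplified by each product. The next lemma shows that the correlation is explained, up to a very small error, by a linear estimate $h$. In Lemma 5 this linear part cancels.

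**Lemma 4** *Let $u$ be distributed as $u_1$. A randomized procedure makes at most $K$ adaptive calls of two kinds, each with fresh standard Gaussian noise:*

- *a sample: it chooses a number $\alpha_j$ and receives $r_j=\alpha_ju+\xi_j/\sqrt m\in R^m$;*
- *a measurement: it chooses a unit vector $v$ and receives the number $u^Tv+\sigma\xi/\sqrt m$.*

*Assume that always $\|\alpha\|\le m^{-0.4}$, and let $h=\sum_j\alpha_jr_j$. If the procedure finally outputs a unit vector $v$, then with probability at least $1-1/m$,*
$$|(u-h)^Tv|\le m^{-0.48}\qquad\text{and}\qquad\|h\|\le m^{-0.37}. \tag{7}$$

**Proof** (a) First replace the answers to measurements by independent numbers uniform on $[-2,2]$. Since $\|u\|=1$, the conditional law of $u$, given everything the procedure sees, is its prior law weighted by $\exp(m\,h^Tu)$. The cells remain independent under this law. With $\beta=J\sqrt m\,h$, the conditional mean $\bar u$ has entries
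$$\bar u_\nu=\frac{\sinh\beta_\nu}{\sqrt b\,\sum_{\nu'\text{ in the cell of }\nu}\cosh\beta_{\nu'}} .$$

Except with probability $2Km\exp(-m^{0.02}/2)$, all entries of all $\xi_j$ have modulus at most $m^{0.01}$. In that case
$$\|\beta\|_\infty\le L\|\alpha\|^2+J\sqrt K\,\|\alpha\|\,m^{0.01}\le m^{-0.37}.$$
It follows that $\|h\|\le m^{-0.37}$ and $\bar u_\nu=h_\nu(1+O(\|\beta\|_\infty^2))$. Hence $\|\bar u-h\|\le1/m$.

Hoeffding's inequality over the cells shows that $|(u-\bar u)^Tv|>\tau$ has conditional probability at most $2e^{-b\tau^2/2}$. Take $\tau=m^{-0.48}/2$ and use $b\ge m^{0.99}$. In this modified experiment, (7) fails with probability at most $\exp(-m^{0.01})$.

(b) In the true experiment, all measurements fall in $[-2,2]$ except with probability at most $1/(2m)$. Given $u$ and the past, the density of each measurement on this interval is at most $m^2$ times the uniform density. So (7) fails with probability at most $1/(2m)+m^{2K}\exp(-m^{0.01})\le1/m$. □

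Fix a smooth even probability density $\phi$ supported in the open ball of radius $\delta$, and define
$$F=\tfrac12H[\cdot]+f*\phi,\qquad F_k=\tfrac12H[\cdot]+f_k*\phi\quad(k\ge1). \tag{8}$$
In the *surrogate run* of a method, query $k$ is answered using $F_k$. We regard the output as point number $N+1$.

**Lemma 5** *With probability at least $0.99$, for every $k\le N+1$, the $k$-th point of the surrogate run misses all parts numbered $k$ or higher.*

**Proof** In this proof, subscripts $j$ refer to the global numbering of parts.

(a) We answer query $k$, say $(x,p)$, in three steps.

1. For every part $j\ge k$ that is not a hub, obtain the *left products* $O_j^Tx_j$ and $O_j^Tp_j$.
2. Disclose the data of part $k$.
3. For every part $j>k$ that is not a hub, obtain the two *right products* $O_jy$ required in (4) for $Hx$ and $Hp$.

These steps determine the answer. Each vector $y$ in step 3 is a linear combination of left products from step 1.

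A hub is independent of the run until it is disclosed. By Markov's inequality, a point chosen before its disclosure fails to miss it with probability at most $m^{-1/3}$.

(b) Fix an undisclosed part that is not a hub, and omit its index. Put $\tilde O=OD^{-1}=X+\sigma^{-1}ue_1^T$. Let $V$ contain the successively orthonormalized vectors used so far in left products. Let $Y$ contain the successively orthonormalized vectors $Dy$ from right products. Only components orthogonal to these columns need a new answer.

Given $u$ and the past products, $(I-VV^T)X(I-YY^T)$ is distributed as the same projection of a fresh copy of $X$. This follows by induction, because each product observes Gaussian components orthogonal to those that remain. We may therefore generate the run as follows.

- For a new column $y_\nu$ of $Y$, put $\alpha_\nu=e_1^Ty_\nu/\sigma$ and take a sample $r_\nu$ as in Lemma 4. The unknown component of $\tilde Oy_\nu$ is $(I-VV^T)r_\nu$.
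- For a new column $v$ of $V$, the unknown component of $\tilde O^Tv$ is $(I-YY^T)(\sigma^{-1}(u^Tv)e_1+\xi/\sqrt m)$, where $\xi\in R^d$ is a fresh standard Gaussian vector. This costs one measurement.

At disclosure, the rest of $X$ is drawn from its conditional law. Before that time, the run depends on $u$ only through samples and measurements.

(c) Consider a new column $v$. We have $v^T\tilde Oy_\nu=v^Tr_\nu$ for all earlier columns $y_\nu$, and $Y^Te_1=\sigma\alpha$. Therefore
$$\tilde O^Tv=Yc+\sigma^{-1}(u^Tv)e_1+\frac{\xi}{\sqrt m},\qquad c=(r_\nu^Tv)_\nu-(u^Tv)\alpha-\frac{Y^T\xi}{\sqrt m}.$$
Multiply by $D$ and use $DYc=D^{-1}Yc-(1-\sigma^2)(\alpha^Tc)e_1$. We obtain $O^Tv=D^{-1}Yc+\psi$, where
$$\psi=\frac{D\xi}{\sqrt m}+\Big[u^Tv-(1-\sigma^2)\Big(h^Tv-\|\alpha\|^2u^Tv-\frac{\alpha^TY^T\xi}{\sqrt m}\Big)\Big]e_1. \tag{9}$$
The vector $D^{-1}Yc$ lies in the span of earlier vectors $y$ from step 3. By induction, all left products from step 1 and all vectors $y$ from step 3 lie in the span of the vectors $\psi$ generated so far, over all parts. There are at most $K$ such vectors.

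(d) Exclude the following three events.

- The matrix formed by the last $d-1$ entries of the vectors $\xi$ in (9) has a singular value below $\sqrt d/2$.
- For one of these vectors, $|e_1^T\xi|>m^{0.01}$ or $|\alpha^TY^T\xi|>m^{0.01}\|\alpha\|$.
- For an undisclosed part with $\|\alpha\|\le m^{-0.4}$, (7) fails for a new column $v$, or for the normalized nonzero part $x_j$ of one of the $N+1$ points.

The first two have probability at most $1/m$ by (S) and the Gaussian tail bound. For the third, apply Lemma 4 to each of at most $K$ test vectors. In each application, stop the run before any sample that would violate the bound on $\|\alpha\|$. The total probability is at most $K/m$.

Outside these events, we claim that every $\psi$ has $|e_1^T\psi|\le2m^{-0.48}$. Suppose that this holds so far. Every nonzero $y$ in the span of the $\psi$ then satisfies
$$\frac{|e_1^Ty|}{\|Dy\|}\le\frac{2m^{-0.48}\sqrt K}{\frac12\sqrt{d/m}}\le m^{-0.4}.$$
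For an undisclosed part, $\|\alpha\|=\|Y^Te_1\|/\sigma$ is the maximum of this ratio over the span of its vectors $y$. Hence $\|\alpha\|\le m^{-0.4}$, and (7) holds for the next column $v$. By (9), the next $\psi$ satisfies
$$|e_1^T\psi|\le|(u-h)^Tv|+O(m^{-0.8})\le2m^{-0.48}.$$
This proves the claim.

Consequently (7) holds for all tested parts $x_j$, and $|u_j^Tx_j|\le m^{-1/3}\|x_j\|$. Including the hubs, the failure probability is at most $Km^{-1/3}+(K+1)/m\le0.01$. □

**Proof of Theorem 2** (a) In a regular instance, $F$ differs from $F_0*\phi$ by a constant. By Lemma 2(a),
$$c_3T\preceq G(x)\preceq c_4LT .$$
Since $\|T\|\lesssim L$, we also have
$$0\le F_0*\phi-F_0\lesssim L^2\delta^2\le\theta^6\rho_M^2. \tag{10}$$
Convolution with $\phi$ makes $G$ Lipschitz continuous, with a constant depending only on $J$ and $N$.

(b) With probability at least $0.98$, the instance is regular and the conclusion of Lemma 5 holds. By Lemma 3 and induction on $k$, the true run then coincides with the surrogate run. Its output $x$ misses the hubs of the last $J$ blocks.

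In each of these blocks, $\|x^i-x^{*i}\|\ge\rho_i/2$. If $\|x^i\|\ge5\rho_i$, this follows from $\|x^{*i}\|\le4\rho_i$. Otherwise it follows by comparing the hub coordinates. Lemmas 1(c) and 2(a) now give
$$F_0(x)-F_0(x^*)\gtrsim\theta^2\|x-x^*\|^2\gtrsim\theta\rho_M^2 .$$
Together with (10) and Lemma 2(b), this yields
$$\frac{F(x)-F^*}{F(0)-F^*}\gtrsim q^{2M}\gtrsim\exp(-6N/J^3). \tag{11}$$
By averaging, there is a regular instance on which (11) holds with probability at least $0.9$.

(c) We now make $T$ pentadiagonal. Replace every variable of every part $x_0^i$ by $m$ variables $\omega_1,\dots,\omega_m$, with $\omega_1$ taking the role of the old variable. For each such group, add
$$9m\sum_{\nu<m}(\omega_\nu-\omega_{\nu+1})^2$$
to $T[\cdot]$, and add half of it to $F$. In the coordinates consisting of $\omega_1$ and the differences, this adds to $F$ a known positive definite quadratic form in separate variables. So the lower bound is unaffected.

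In each block, list the $m=bL$ selected variables as $y_1,\dots,y_m$, first by cell and then by $l$. Let $z_\nu$ be the corresponding entries of $z$, and let $\omega$ be the group replacing the hub. The form (5) contains the terms $(y_\nu-z_\nu\omega_1)^2$. Replace them by $(y_\nu-z_\nu\omega_\nu)^2$. Since
$$\sum_\nu z_\nu^2(\omega_1-\omega_\nu)^2\le9m\sum_{\nu<m}(\omega_\nu-\omega_{\nu+1})^2,$$
this changes $T$ by at most a factor of $3$ in either direction.

The new form is pentadiagonal in the order $\omega_1,y_1,\omega_2,y_2,\dots$. The other groups $\omega$ contribute separate tridiagonal blocks, and the remaining variables contribute only diagonal entries.

(d) After multiplying $F$ and $T$ by known constants, (1) holds with a ratio $O(J^2)$ in place of $\kappa$. Both $n$ and $\overline G$ are polynomial in $J$ and $N$. Choose $J$ as the integer part of a small constant multiple of $\sqrt\kappa$, and put $N=\lfloor J^3\log(1/\varepsilon)/12\rfloor$. The ratio in (11) is then $\gtrsim\sqrt\varepsilon$, which exceeds $\varepsilon$ for $\varepsilon\le\varepsilon_0$. □

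## 3 Implementation notes and the matching upper bound

The upper bound holds for a wider class of preconditioners. Let $\mathcal K_w$ be the cone of sums of matrices $vv^T$ in which $v$ has at most $w$ nonzero entries. These are the matrices of factor width at most $w$ [4].

By Cholesky decomposition, $\mathcal K_w$ contains every positive definite matrix that has half-bandwidth $w-1$ in some ordering. In particular, the matrix in Theorem 2 belongs to $\mathcal K_3$. Symmetric diagonally dominant matrices with positive diagonal belong to $\mathcal K_2$.

We construct one preconditioner $C$ for $G(0)$ and then apply Theorem 1. The use of a decreasing shift and of random sketches of a matrix potential follows [11]. We adapt it to the cone $\mathcal K_w$ so that its cost matches Theorem 2.

The notation of Section 2 is no longer in force. Let $q$ be the least even integer with $2^q\ge20n$, and put
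$$\tau=\frac1{64\kappa q},\qquad\ell=\log(2n\kappa\overline G).$$
Let $r$ be an integer of order $w\ell$, with a sufficiently large constant factor. Chebyshev iteration provides a polynomial $\pi$ of degree $O(\sqrt\kappa\log q)$ with $|t\pi(t)-1|\le1/(8q)$ on $[1/64,64\kappa]$. For a matrix $S$, write $\tilde S=C^{-1/2}SC^{-1/2}$.

**Construction of the preconditioner:**

1. Set $\mu=\overline G$ and $C=\mu I$.
2. While $\mu>1$, do the following.
   - (a) Let $A=C^{-1/2}(G(0)+\mu I)C^{-1/2}$, $Z_1=(\pi(A)/64)^{q/2}$ and $Z_2=(A/(64\kappa))^{q/2}$. These matrices are only applied to vectors.
   - (b) Draw standard Gaussian vectors $\xi_1,\dots,\xi_r$, and form $\hat Y_j=r^{-1}\sum_\nu(Z_j\xi_\nu)(Z_j\xi_\nu)^T$ for $j=1,2$.
   - (c) Minimize $\mathrm{tr}((4\hat Y_1-\hat Y_2/4)\tilde S)$ over $S\in\mathcal K_w$ with $S\preceq64\kappa C$.
   - (d) Replace $C$ by $(C+\tau S)/(1+\tau)^2$ and $\mu$ by $\mu/(1+\tau)$.

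**Theorem 3** *Let (1) hold with some $T\in\mathcal K_w$, where $w$, $\kappa$ and $\overline G$ are given, and let $\varepsilon\le1/2$. The construction above, followed by the method of Theorem 1, achieves (2) with probability at least $0.9$ using*
$$O\big(\kappa^{3/2}(\log(1/\varepsilon)+w\ell^5)\big)$$
*queries.*

**Proof** Put $Y_1=(64A)^{-q}$, $Y_2=(A/(64\kappa))^q$ and $\Psi_j=\mathrm{tr}\,Y_j$. We prove that the inequality $\Psi_1+\Psi_2\le1$ is maintained. It holds initially, because $I\preceq A\preceq2I$. It implies
$$I/64\preceq A\preceq64\kappa I. \tag{12}$$

(a) Under (12), $Z_1^2$ lies within the factors $e^{\pm1/7}$ of $Y_1$, and $Z_2^2=Y_2$. Apply (S) to the images under $Z_jC^{-1/2}$ of all $w$-dimensional coordinate subspaces. A union bound over these subspaces and over the $O(\kappa\ell^2)$ iterations gives the following with probability at least $0.9$. Whenever (12) holds,
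$$\tfrac12\mathrm{tr}(Y_j\tilde S)\le\mathrm{tr}(\hat Y_j\tilde S)\le2\,\mathrm{tr}(Y_j\tilde S)\qquad\forall S\in\mathcal K_w. \tag{13}$$

(b) The matrix $S_*=T+\mu I$ satisfies $A/\kappa\preceq\tilde S_*\preceq A$, so it is feasible in step (c). For $t\ge0$ we have $t^{q-1}\le2(t^q+2^{-q})$ and $t^{q+1}\ge(t^q-2^{-q})/2$. Since $n2^{-q}\le1/20$,
$$\mathrm{tr}(Y_1\tilde S_*)\le\tfrac1{32}(\Psi_1+\tfrac1{20}),\qquad\mathrm{tr}(Y_2\tilde S_*)\ge32(\Psi_2-\tfrac1{20}).$$
Using (13) for both $S_*$ and the chosen $S$, we obtain
$$2\,\mathrm{tr}(Y_1\tilde S)-\tfrac12\mathrm{tr}(Y_2\tilde S)\le8\,\mathrm{tr}(Y_1\tilde S_*)-\tfrac18\mathrm{tr}(Y_2\tilde S_*)\le\tfrac14\Psi_1-4\Psi_2+\tfrac14. \tag{14}$$

(c) We use the Lieb–Thirring inequality $\mathrm{tr}(PQ)^q\le\mathrm{tr}(P^qQ^q)$ for positive semidefinite $P,Q$ [3, Chapter IX]. The change of $\mu$ decreases $G(0)+\mu I$ by a factor of at most $1+\tau$. The new potentials therefore satisfy
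$$\Psi_1'\le(1+\tau)^{-q}\,\mathrm{tr}(Y_1(I+\tau\tilde S)^q),\qquad\Psi_2'\le(1+\tau)^{2q}\,\mathrm{tr}(Y_2(I+\tau\tilde S)^{-q}).$$
Here $0\preceq q\tau\tilde S\preceq I$. For $0\le qt\le1$ we have $(1+t)^q\le1+2qt$ and $(1+t)^{-q}\le1-qt/2$. Also $(1+\tau)^{2q}\le1+3q\tau$. With (14), this gives
$$\Psi_1'+\Psi_2'\le\Big(1-\frac{q\tau}4\Big)\Psi_1+(1-q\tau)\Psi_2+\frac{q\tau}4\le1 .$$

(d) Each iteration uses $O(rq\sqrt\kappa\log q)$ products, so the total is $O(w\kappa^{3/2}\ell^5)$. At termination $\mu\le1$, and (12) gives $C/128\preceq G(0)\preceq64\kappa C$. By (1),
$$C/(128\kappa)\preceq G(x)\preceq64\kappa^2C\qquad\forall x .$$
Theorem 1 applies with $\chi=2^{13}\kappa^3$. □

**Remark 1** If a Lipschitz constant of $G$ is known, the products in the construction can be replaced by gradient differences. Their errors tend to zero uniformly with the difference step [14, Theorem 1]. The matrices $Y_j$ have known positive lower bounds, and the constants in (13) leave a margin. So a sufficiently small step preserves (13), and both bounds hold for methods using gradients alone.

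**Remark 2** Fix $w\ge3$, and take $n$ and $\overline G$ from Theorem 2. The optimal worst-case number of queries then lies between constant multiples of $\kappa^{3/2}\log(1/\varepsilon)$ and $\kappa^{3/2}(\log(1/\varepsilon)+\log^5\kappa)$. It is determined up to a constant factor as soon as $\log(1/\varepsilon)\ge\log^5\kappa$.

These results concern evaluations only. Step (c) is a semidefinite program of size $n^{O(w)}$, the matrix $C$ need not be banded, and we report no numerical experiments. The lower bound uses both the unknown ordering and the second off-diagonal. For tridiagonal $T$, and for a fixed bandwidth in a known ordering, Theorem 3 still applies, but we do not know whether its exponent is sharp.
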